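# Sharp Size–Accuracy Trade-Offs for Low-Rank Approximations of Affine Parametric Non-Symmetric Elliptic Problems

Claude

*Autonomous unpublished manuscript*

We determine how closely a reduced model of limited size can approach the best rank-$n$ approximation, in a fixed Hilbert norm, of the solution of a linear problem that depends affinely on $Q$ parameters. For coercive problems with ratio $\kappa$ between the continuity and coercivity constants, we give a Petrov–Galerkin method whose reduced system has $O(n^2Q^2)$ coefficients and which replaces the constant $\kappa$ of Céa's lemma by $\sqrt{\kappa+2}$. In the worst case, no method does essentially better, whatever its offline cost. For $\kappa\ge16$ and integers $2\le p\le\kappa$, the best constant that can be guaranteed for all $Q$ with $O(Q^p)$ bits and modes is of order $\sqrt{\kappa/p}$. The order is $\kappa/p$ for inf-sup stable problems and, if $p\le\sqrt\kappa$, it is $\sqrt\kappa/p$ for symmetric coercive problems. For fixed $n$ and a fixed number of angular parameters, we find the least size that yields a given constant $\Lambda\ge2$, up to a logarithmic factor. The obstruction also occurs for planar advection–diffusion with smooth multiscale flows governed by $Q$ binary parameters. If the stream function is bounded by $P$, a constant $\Lambda$ at rank $n\ge2$ requires size greater than $2^Q/6$ whenever $Q\le cP/\Lambda^2$.

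**Keywords: low-rank approximation, non-symmetric problems, targeted norm, quasi-optimality, Kolmogorov width, complexity lower bounds**

## 1 INTRODUCTION

This study concerns the accuracy that low-rank models of parametric non-symmetric problems can reach at a given size. Such a model is a sum $\sum_i\varphi_i(\gamma)w_i$ of products of parametric and spatial modes. Its usual benchmark is the Kolmogorov width of the solution set, or the error of the proper orthogonal decomposition (POD). This benchmark only counts the summands. A usable model also needs a short description of the functions $\varphi_i$.

For symmetric coercive problems, optimal subspaces in the energy norm are constructed in [1], and greedy reduced bases inherit the algebraic decay rates of the widths [5]. In a fixed norm, the Galerkin projection loses a factor $\sqrt\kappa$ against the best approximation, where $\kappa$ is the ratio of the continuity and coercivity constants. Without symmetry, the factor in the classical estimates is $\kappa$ [7, 23], and the Galerkin form of the proper generalized decomposition may break down [6]. For advection–diffusion, $\kappa$ behaves like the Péclet number.

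Several studies aim to remove this factor. In [9], problem-adapted norms and greedily enriched test spaces give rate-optimal reduced bases. In [4], an ideal minimal residual formulation gives quasi-best tensor approximations in a prescribed norm. In [24], the inverse operator is interpolated to obtain a preconditioner. Our starting point is the work of Chacón Rebollo, Gómez Mármol and Sánchez Muñoz [8], whose targeted-norm method produces optimal modes in a preset norm by solving adjoint problems at every parameter node. When the norm is prescribed, each of these approaches relies on an auxiliary object that may be much larger than the approximation itself. This leaves open whether near-optimality is compatible with a small model.

The lower bounds known to us do not answer this question. The Kolmogorov barrier [13, 19] concerns problems with large widths, whereas we ask whether small widths can be exploited. The bounds in [16] concern neural approximation of general classes of smooth operators. The closest result in spirit is [18], which shows that a non-constant approximation factor is unavoidable for projected fixed-point equations observed through few random samples. In our setting the equation is known exactly, the subspace is free, and offline work is unlimited.

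In the present study, we measure the size of a reduced model in bits and modes (**Section 2**). We show that a test function of degree one in the operator improves Céa's constant from $\kappa$ to $\sqrt{\kappa+2}$ on every trial subspace, and that higher degrees improve it further (**Section 3**). In infinite dimension, if the symmetric part of the form is the inner product, the plain Galerkin method also achieves $O(\sqrt\kappa)$ on a suitably enlarged subspace (**Section 4**).

We then construct problems that have small widths but cannot be compressed (**Section 5**). They give matching worst-case lower bounds (**Section 6**). The table lists the resulting orders for $\kappa\ge16$ and integers $2\le p\le\kappa$, with $p\le\sqrt\kappa$ in the first row.

| Class of problems | Classical constant | Best constant with size $O(Q^p)$ |
|---|---|---|
| Symmetric coercive | $\sqrt\kappa$ | $\sqrt\kappa/p$ |
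| Coercive | $\kappa$ | $\sqrt{\kappa/p}$ |
| Inf-sup stable | $\kappa$ | $\kappa/p$ |

Thus the first and third classical constants have the right order among all methods of polynomial size, and the second does not. We finally prove that the square-root barrier is present in the planar advection–diffusion equation, with binary parameters and multiscale flows (**Section 7**).

## 2 AFFINE PARAMETRIC PROBLEMS AND REDUCED MODELS

Let $\Gamma\subset\mathbb R^Q$ be compact and let $\mu$ be a Borel probability measure on $\Gamma$. Let $H$ be a real separable Hilbert space with inner product $(\cdot,\cdot)$. Its norm $\|\cdot\|$ is the targeted norm. We write $\|\cdot\|_\mu$ for the norms of scalar and vector-valued $L^2_\mu$ spaces, and $\Pi_Z$ for the orthogonal projection onto $Z$. The letters $c,C$ denote positive absolute constants that may change from line to line.

We consider the problems

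$$a(u(\gamma),v;\gamma):=(A(\gamma)u(\gamma),v)=(f(\gamma),v)\quad\forall v\in H,\ \gamma\in\Gamma,\tag{1}$$

where

$$A(\gamma)=A_0+\sum_{q=1}^Q\gamma_qA_q,\qquad f(\gamma)=f_0+\sum_{q=1}^Q\gamma_qf_q,$$

with bounded operators $A_q$ and vectors $f_q\in H$. Affine decompositions with nonlinear coefficient functions are included, by taking the coefficients as parameters.

After dividing **(1)** by the continuity constant, we may assume $\|A(\gamma)\|\le1$ on $\Gamma$. Given $\kappa>1$, we distinguish three classes by the following further conditions, required for all $\gamma\in\Gamma$:

- $\mathsf C_\kappa$ (coercive): $(A(\gamma)v,v)\ge\kappa^{-1}\|v\|^2$ for all $v\in H$.
- $\mathsf S_\kappa$ (symmetric coercive): the same inequality holds and $A(\gamma)=A(\gamma)^*$.
- $\mathsf I_\kappa$ (inf-sup stable): $A(\gamma)$ is invertible and $\|A(\gamma)^{-1}\|\le\kappa$.

The POD error and the Kolmogorov width of the solution are

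$$\delta_n(u)=\min_{\dim Z\le n}\|u-\Pi_Zu\|_\mu\ \le\ d_n(u)=\inf_{\dim Z\le n}\ \sup_{\gamma\in\Gamma}\|u(\gamma)-\Pi_Zu(\gamma)\|.$$

**Definition 1** A *reduction method of size* $N\ge1$ on $(\Gamma,\mu)$ is a nonempty family $\mathcal F$ of at most $2^N$ subspaces of $L^2_\mu(\Gamma)$, each of dimension at most $N$. Its error is

$$\operatorname{err}(u)=\min_{F\in\mathcal F}\ \inf\Big\{\Big\|u-\sum_i\varphi_i\otimes w_i\Big\|_\mu:\ \varphi_i\in F,\ w_i\in H\Big\}.$$

The method is *$(\Lambda,n,\varepsilon)$-quasi-optimal* on a class if every problem of the class satisfies

$$\operatorname{err}(u)\le\Lambda\,\delta_n(u)+\varepsilon\|u\|_\mu.\tag{2}$$

This is a library of subspaces in the sense of Temlyakov [20], taken in the parametric variable. It models an arbitrary offline–online procedure. The offline stage knows the problem and outputs $N$ bits and up to $N$ spatial modes, the latter with unlimited precision. The online stage computes the coefficients of these modes from $\gamma$ and the bits, by any rule. Reduced basis methods, tensorized expansions and POD with learned coefficients all have this form when their reduced data are stored in finite precision. The last term in **(2)** allows for rounding. The method may use many more than $n$ modes.

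## 3 QUASI-OPTIMAL APPROXIMATION ON A GIVEN SUBSPACE

### 3.1 Polynomial Test Operators

We start from an estimate for projected contractions that goes back to Tsitsiklis and Van Roy [22]; see also [18].

**Lemma 1** Let $R$ be a linear operator on $H$ with $\|R\|\le q<1$, and let $Z$ be a finite-dimensional subspace. For each $u\in H$, there is a unique $u_Z\in Z$ with $\Pi_Z(I-R)(u-u_Z)=0$, and

$$\|u-u_Z\|^2\le(1-q^2)^{-1}\|u-\Pi_Zu\|^2.$$

**Proof** The operator $I-R$ is coercive with constant $1-q$, so $u_Z$ exists and is unique. The error $e=u-u_Z$ satisfies $\Pi_Ze=\Pi_ZRe$ and $e-\Pi_Ze=u-\Pi_Zu$. Hence $\|e\|^2\le q^2\|e\|^2+\|u-\Pi_Zu\|^2$. ∎

The Galerkin method corresponds to $R=I-tA$. On $\mathsf C_\kappa$, this choice only gives $1-q^2$ of order $\kappa^{-2}$. We use instead the iteration operator of the extragradient method, whose contraction property is classical [15, 21].

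**Lemma 2** Assume $\|A\|\le1$ and $(Av,v)\ge\kappa^{-1}\|v\|^2$ for all $v$. Set $X=A/2$. Then

$$\|I-X+X^2\|^2\le1-\frac1{\kappa+2}.$$

**Proof** Let $y=v-Xv$, so that $(I-X+X^2)v=v-Xy$. Using $v=y+Xv$ and $Xv-Xy=X^2v$, we obtain

$$\|v\|^2-\|v-Xy\|^2=2(Xy,y)+\|Xv\|^2-\|X^2v\|^2\ge\tfrac1\kappa\|y\|^2+\tfrac34\|Xv\|^2.$$

By the Cauchy–Schwarz inequality,

$$\|v\|^2\le(\|y\|+\|Xv\|)^2\le\big(\kappa+\tfrac43\big)\big(\tfrac1\kappa\|y\|^2+\tfrac34\|Xv\|^2\big).$$

The result follows. ∎

For an integer $k\ge1$, define

$$\Lambda_k^2=\begin{cases}1+\kappa/(4k^2)&\text{for }\mathsf S_\kappa,\\ 1+(\kappa+1)/k&\text{for }\mathsf C_\kappa,\\ 1+\kappa^2/(4k^2)&\text{for }\mathsf I_\kappa.\end{cases}\tag{3}$$

**Theorem 3.1** For each of the three classes and each $k\ge1$, there is an explicit polynomial $T(\gamma)$ in $A(\gamma)$ and $A(\gamma)^*$, of degree at most $2k-1$, with the following property. For every finite-dimensional $Z\subset H$ and every $\gamma\in\Gamma$, the problem

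$$u_Z(\gamma)\in Z,\qquad a(u_Z(\gamma),T(\gamma)^*z;\gamma)=(f(\gamma),T(\gamma)^*z)\quad\forall z\in Z\tag{4}$$

has a unique solution, and

$$\|u(\gamma)-u_Z(\gamma)\|\le\Lambda_k\,\|u(\gamma)-\Pi_Zu(\gamma)\|.\tag{5}$$

**Proof** Problem **(4)** reads $\Pi_ZTA(u-u_Z)=0$. By Lemma 1, it suffices to find $T$ such that

$$\|I-TA\|\le q<1,\qquad(1-q^2)^{-1}\le\Lambda_k^2.\tag{6}$$

For $\mathsf C_\kappa$, let $R=I-X+X^2$ and $T=\frac12\sum_{j=0}^{k-1}R^j(I-X)$. Then $I-TA=R^k$. By Lemma 2 and Bernoulli's inequality,

$$\|R^k\|^2\le\Big(1+\frac1{\kappa+1}\Big)^{-k}\le\Big(1+\frac k{\kappa+1}\Big)^{-1},$$

which gives **(6)**.

For $\mathsf S_\kappa$, let $\mathcal C_k$ be the Chebyshev polynomial of degree $k$. Define a polynomial $\pi$ of degree $k-1$ by

$$1-x\pi(x)=\mathcal C_k\Big(\frac{\kappa+1-2\kappa x}{\kappa-1}\Big)\Big/\mathcal C_k\Big(\frac{\kappa+1}{\kappa-1}\Big),$$

and set $T=\pi(A)$. The spectral theorem gives $q=1/\cosh(k\omega)$, where $\omega=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\ge2/\sqrt\kappa$. Hence $(1-q^2)^{-1}=1+\sinh^{-2}(k\omega)\le1+\kappa/(4k^2)$.

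For $\mathsf I_\kappa$, define $\pi$ in the same way with $\kappa^2$ in place of $\kappa$, and take $T=\pi(A^*A)A^*$. ∎

**Remark 1** *For a form with coercivity constant $\alpha$ and continuity constant $\beta$, the case $k=1$ uses the test functions*

$$z-\frac1{2\beta}A(\gamma)^*z,\qquad z\in Z,$$

*and has constant $\sqrt{\beta/\alpha+2}$. It needs one Riesz solve per basis function and affine term, and no adjoint problem is solved. These test functions resemble those of adjoint-stabilized finite elements [10], and the square root is analogous to the half order gained by streamline diffusion [14]. Here no mesh or differential structure is involved.*

**Remark 2** *The standard methods do lose a factor of order $\kappa$. On $\mathbb R^3$, let $A=I+s(e_1e_2^\top-e_2e_1^\top)$, so that $\beta/\alpha=\kappa=\sqrt{1+s^2}$. For $Z=\mathbb Re_1$ and $u=e_2$, the Galerkin error is $\kappa$ times the best error. For $Z=\mathbb R(e_1+\kappa e_3)$ and $u=\kappa e_1-e_3$, the minimal residual error is $(\kappa^2+1)/(2\kappa)$ times the best error.*

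### 3.2 Size of the Reduced Model

Let $\mathcal P_r$ be the space of restrictions to $\Gamma$ of polynomials of degree at most $r$. Its dimension $D_r$ is at most $\binom{Q+r}r$. If $\dim Z=n$, system **(4)** is described by $(n^2+n)D_{2k}$ real numbers. The next lemma converts such a description into bits.

**Lemma 3** Let $m,r\ge1$ be integers, $\Theta\ge1$ and $0<\varepsilon\le1$. There is a reduction method of size at most $Cm^2D_r\log(2m\Theta/\varepsilon)$ with the following property. Let $w_1,\dots,w_{m'}$ be orthonormal, with $m'\le m$. Let $G$ be an $m'\times m'$ matrix and $g$ an $m'$-vector with entries in $\mathcal P_r$, such that

$$\|G(\gamma)\|,\ \|G(\gamma)^{-1}\|\le\Theta\ \text{ on }\Gamma,\qquad\|g\|_\mu\le\Theta\|u\|_\mu.$$

Then $\varphi=G^{-1}g$ satisfies $\operatorname{err}(u)\le\|u-\sum_i\varphi_i\otimes w_i\|_\mu+\varepsilon\|u\|_\mu$.

**Proof** By homogeneity, assume $\|u\|_\mu=1$. If $m'<m$, complete $G$ by an identity block and $g$ by zeros. Put $\eta=\varepsilon/(4m\Theta^3)$.

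Take $\eta$-nets of the balls of radius $\Theta$ in $\mathcal P_r$, one for the uniform norm and one for the $L^2_\mu$ seminorm. By the volume bound, each can be chosen with at most $(1+2\Theta/\eta)^{D_r}$ elements. Consider all pairs $(\tilde G,\tilde g)$ with entries in the first and second net, respectively, such that $\|\tilde G^{-1}\|\le2\Theta$ on $\Gamma$. Let $\mathcal F$ consist of the spans of the components of $\tilde\varphi=\tilde G^{-1}\tilde g$. This family has the stated size.

Given $(G,g)$, choose entries in the nets so that $\|G-\tilde G\|\le m\eta$ on $\Gamma$ and $\|g-\tilde g\|_\mu\le m\eta$. Since $m\eta\le1/(2\Theta)$, we have $\|\tilde G^{-1}\|\le2\Theta$. Moreover $\|\varphi\|_\mu\le\Theta^2$, and therefore

$$\|\tilde\varphi-\varphi\|_\mu=\big\|\tilde G^{-1}\big(\tilde g-g+(G-\tilde G)\varphi\big)\big\|_\mu\le2\Theta m\eta(1+\Theta^2)\le\varepsilon.\qquad∎$$

**Proposition 1** For each class, each $(\Gamma,\mu)$, all $n,k\ge1$ and $0<\varepsilon\le1$, there is a $(\Lambda_k,n,\varepsilon)$-quasi-optimal method of size at most $Cn^2D_{2k}\log(2n\kappa/\varepsilon)$.

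**Proof** Let $(w_i)$ be an orthonormal basis of a space $Z$ that attains $\delta_n(u)$. The entries $G_{ij}=(TAw_j,w_i)$ and $g_i=(Tf,w_i)=(TAu,w_i)$ of system **(4)** belong to $\mathcal P_{2k}$. By **(6)**,

$$\|G\|\le2,\qquad\|G^{-1}\|\le(1-q)^{-1}\le2\Lambda_k^2\le8\kappa^2,\qquad\|g\|_\mu\le2\|u\|_\mu.$$

Apply Lemma 3 with $\Theta=8\kappa^2$, and then **(5)**. ∎

## 4 NEARLY OPTIMAL GALERKIN SUBSPACES

The optimal subspaces of [1] minimize the error of the Galerkin method itself. For non-symmetric problems, Céa's lemma only places that minimum within a factor $\kappa$ of the POD error. We obtain $O(\sqrt\kappa)$ by enlarging the subspace. The construction adapts the ideas of virtual bubbles [2] and subgrid viscosity [11]. In this section, we normalize the coercivity constant to one.

**Theorem 4.1** Assume that $\dim H=\infty$ and that $a(v,v;\gamma)=\|v\|^2$ and $\|A(\gamma)\|\le\kappa$ for all $v\in H$ and $\gamma\in\Gamma$. Every subspace $Z$ of dimension $n$ is contained in a subspace $Z^+$ of dimension at most $(Q+2)n$ whose Galerkin solution $u^+$ satisfies

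$$\|u(\gamma)-u^+(\gamma)\|\le6\sqrt\kappa\,\|u(\gamma)-\Pi_Zu(\gamma)\|\quad\forall\gamma\in\Gamma.$$

**Proof** Let $V=Z+\sum_{q=0}^QA_qZ$. Let $W$ be the orthogonal complement of $Z$ in $V$, with orthonormal basis $(w_j)$. Choose unit vectors $y_j$ inductively, so that $y_j$ is orthogonal to all $f_q$ and to $x$, $A_qx$ and $A_q^*x$ for all $q$ and all $x\in V+\operatorname{span}\{y_i:i<j\}$. For $\gamma\in\Gamma$ and $v\in V$, we then have

$$(Ay_i,y_j)=\delta_{ij},\qquad(Av,y_j)=(Ay_j,v)=(f,y_j)=0.$$

Define the isometry $Yw_j=y_j$ and set $Z^+=\{v+\sqrt\kappa\,Y\Pi_Wv:\ v\in V\}$. The Galerkin solution is $u^+=v+\sqrt\kappa\,Y\Pi_Wv$, where $v\in V$ solves

$$\Pi_VAv+\kappa\Pi_Wv=\Pi_VAu.$$

Put $\eta=u-\Pi_Zu$, $\xi=v-\Pi_Zu$ and $w=\Pi_Wv=\Pi_W\xi$. Then

$$\Pi_VA\xi+\kappa w=\Pi_VA\eta.\tag{7}$$

Since $AZ\subset V$, we also have $(I-\Pi_V)A\xi=(I-\Pi_V)Aw$. Therefore $\|A\xi\|\le\kappa\|\eta\|+2\kappa\|w\|$.

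Test **(7)** with $\xi$, and use $A^*=2I-A$, $\eta\perp Z$ and $\kappa\ge1$. With $S^2=\|\xi\|^2+\kappa\|w\|^2$, this gives

$$S^2=2(\eta,w)-(\eta,A\xi)\le\kappa\|\eta\|^2+4\kappa\|\eta\|\|w\|\le\kappa\|\eta\|^2+4\sqrt\kappa\,\|\eta\|\,S.$$

Hence $S\le(2+\sqrt5)\sqrt\kappa\,\|\eta\|$. Finally, $u-u^+=\eta-(\xi+\sqrt\kappa\,Yw)$, and the term in parentheses has norm $S$. ∎

## 5 PROBLEMS THAT CANNOT BE COMPRESSED

### 5.1 A Counting Argument

All our lower bounds come from families of problems in which one coefficient of the solution takes an arbitrary sign pattern.

**Lemma 4** Let $\Gamma_1,\dots,\Gamma_M$ be disjoint Borel subsets of $\Gamma$, each of measure $m_0/M>0$. Let $z\in H$ be a unit vector and $\rho>0$. Assume that, for every $\sigma\in\{-1,1\}^M$, a function $u_\sigma\in L^2_\mu(\Gamma;H)$ satisfies

$$|(u_\sigma(\gamma),z)-\rho\sigma_j|\le\rho/4\quad\text{for }\gamma\in\Gamma_j,\ 1\le j\le M.$$

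Then, for every reduction method of size $N\le M/6$, there is $\sigma$ such that $\operatorname{err}(u_\sigma)\ge\rho\sqrt{m_0}/4$.

**Proof** Let $\mathcal M\varphi\in\mathbb R^M$ be the vector of the averages of $\varphi$ on the sets $\Gamma_j$. Then $|\mathcal M\varphi|^2\le(M/m_0)\|\varphi\|_\mu^2$. For $F\in\mathcal F$, let $\Pi$ be the orthogonal projection of $\mathbb R^M$ onto $\mathcal MF$. Its rank is at most $N$.

Let $\sigma$ be uniformly distributed and let $g$ be an independent standard Gaussian vector. Since $\cosh t\le e^{t^2/2}$,

$$\mathbb E\,e^{|\Pi\sigma|^2/4}=\mathbb E\,e^{\sigma\cdot\Pi g/\sqrt2}\le\mathbb E\,e^{|\Pi g|^2/4}\le2^{N/2}.$$

By Markov's inequality and a union bound, the probability that $|\Pi\sigma|^2\ge3M/4$ for some $F\in\mathcal F$ is at most $2^{3N/2}e^{-3M/16}<1$. Thus some $\sigma$ has distance at least $\sqrt M/2$ from every space $\mathcal MF$.

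If $\tilde u=\sum_i\varphi_i\otimes w_i$ with $\varphi_i\in F$, then $(\tilde u,z)\in F$. Consequently,

$$\sqrt{M/m_0}\,\|u_\sigma-\tilde u\|_\mu\ge|\mathcal M(u_\sigma-\tilde u,z)|\ge\frac{\rho\sqrt M}2-\frac{\rho\sqrt M}4.\qquad∎$$

**Remark 3** *Only the scalar output $(\tilde u,z)$ is used. The lower bounds below therefore also apply to any nonlinear surrogate $\gamma\mapsto\tilde u(\gamma)$ that is determined by $N$ bits.*

### 5.2 Amplification of a Matrix Product

We now build a problem whose solution has one large coefficient, which records a product of matrices, and a remainder of norm at most one. Encoding a product in a linear system is a device from quantum complexity theory [12]. The reversed second half of the product follows Bennett's uncomputation [3]. What we need is the amplification that each class permits.

**Lemma 5** Let $\kappa\ge16$. Let $W_1(\gamma),\dots,W_r(\gamma)$ be operators on a Euclidean space $E$ that are affine in $\gamma$ and orthogonal for $\gamma\in\Gamma$. Let $x\in E$ be a unit vector and set $x(\gamma)=W_r(\gamma)\cdots W_1(\gamma)x$. Put $L=2r+1$, and

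$$h=4/\kappa\ \text{ for }\mathsf C_\kappa\text{ and }\mathsf I_\kappa,\qquad h=4/\sqrt\kappa\ \text{ for }\mathsf S_\kappa.$$

For every orthogonal operator $\Sigma$ on $E$, each class contains a problem on $H=E^L\times\mathbb R$ with solution

$$u(\gamma)=\Big(v(\gamma),\ \rho\,\big(\Sigma x(\gamma),x(\gamma)\big)\Big),\qquad\|v(\gamma)\|\le1.$$

The number $\rho$ is independent of $\Sigma$ and satisfies

$$\rho\ge\frac{e^{-hL}}{2\sqrt{hL}}\ \text{ for }\mathsf C_\kappa,\qquad\rho\ge\frac{e^{-hL}}{2hL}\ \text{ for }\mathsf S_\kappa\text{ and }\mathsf I_\kappa.\tag{8}$$

In particular, $d_1(u)\le1$ and $\|u\|_\mu\le1+\rho$.

**Proof** Let $U_1,\dots,U_{2r}$ be the sequence $W_1,\dots,W_{r-1},\Sigma W_r,W_r^*,\dots,W_1^*$. Then $(U_{2r}\cdots U_1x,x)=(\Sigma x(\gamma),x(\gamma))$.

For $v=(v_0,\dots,v_{2r})\in E^L$, set $(\mathcal Uv)_0=0$ and $(\mathcal Uv)_j=U_jv_{j-1}$. The operator $\mathcal U$ is affine in $\gamma$, and

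$$\|\mathcal Uv\|^2=\|v\|^2-\|v_{2r}\|^2\quad\text{on }\Gamma.\tag{9}$$

For $0<\tau\le1$, define

$$B(\gamma)(v,s)=\big((1+h)v-\mathcal Uv,\ \ 2hs-\tau(v_{2r},x)\big).$$

As $h\le1$, the diagonal part of $B$ has norm at most $2$. By **(9)**, the remaining part has norm at most $1$. Thus $\|B\|\le3$.

Let $\hat f=(L^{-1/2}(x,0,\dots,0),0)$. Forward substitution in $Bu=\hat f$ gives $v_j=L^{-1/2}(1+h)^{-j-1}U_j\cdots U_1x$. The solution has the stated form, with

$$\rho=\frac{\tau(1+h)^{-L}}{2h\sqrt L}.\tag{10}$$

*Class $\mathsf C_\kappa$.* Take $\tau=\sqrt h$. By **(9)**,

$$(v-\mathcal Uv,v)\ge\tfrac12\big(\|v\|^2-\|\mathcal Uv\|^2\big)=\tfrac12\|v_{2r}\|^2.$$

Also $\sqrt h\,|s|\,\|v_{2r}\|\le\frac12\|v_{2r}\|^2+\frac h2s^2$. Hence $(B(v,s),(v,s))\ge h(\|v\|^2+s^2)$. The problem with $A=B/3$ and $f=\hat f/3$ belongs to $\mathsf C_\kappa$.

*Class $\mathsf I_\kappa$.* Take $\tau=L^{-1/2}$. If $B(v,s)=(y,t)$, then $v=\sum_{j=0}^{2r}(1+h)^{-j-1}\mathcal U^jy$. It follows that

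$$\|v\|\le\frac{\|y\|}h,\qquad\|v_{2r}\|\le\sum_j\|y_j\|\le\sqrt L\,\|y\|,\qquad|s|\le\frac{|t|+\|y\|}{2h}.$$

Thus $\|B^{-1}\|\le\sqrt{3/2}\,/h\le4/(3h)$. The problem with $A=B/3$ and $f=\hat f/3$ belongs to $\mathsf I_\kappa$.

*Class $\mathsf S_\kappa$.* Take again $\tau=L^{-1/2}$, and set $A=B^*B/9$ and $f=B^*\hat f/9$. The solution is unchanged, and the spectrum of $A$ lies in $[h^2/16,1]=[1/\kappa,1]$. The only term of $B^*B$ that is quadratic in $\gamma$ is $\mathcal U^*\mathcal U$, which is constant on $\Gamma$ by **(9)**. Hence $A$ coincides on $\Gamma$ with an affine family.

In each case, **(8)** follows from **(10)**. ∎

## 6 OPTIMAL TRADE-OFF BETWEEN SIZE AND ACCURACY

### 6.1 Many Affine Terms

Fix one of the three classes and an integer $p\ge2$. We call $\Lambda$ *attainable with size $O(Q^p)$* if, for all $n\ge1$ and $0<\varepsilon\le1$, there is a number $C_0$ with the following property. For every $Q$ and every $(\Gamma,\mu)$ in $\mathbb R^Q$, some method of size at most $C_0Q^p$ is $(\Lambda,n,\varepsilon)$-quasi-optimal on the class. The number $C_0$ may depend in any way on $\kappa,p,\Lambda,n$ and $\varepsilon$. Let $\Lambda^\star(\kappa,p)$ be the infimum of the attainable constants.

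**Theorem 6.1** Let $\kappa\ge16$ and $2\le p\le\kappa$, with $p\le\sqrt\kappa$ for the class $\mathsf S_\kappa$. Then

$$c\,\Xi\le\Lambda^\star(\kappa,p)\le3\,\Xi,\qquad\text{where}\quad\Xi=\begin{cases}\sqrt\kappa/p&\text{for }\mathsf S_\kappa,\\ \sqrt{\kappa/p}&\text{for }\mathsf C_\kappa,\\ \kappa/p&\text{for }\mathsf I_\kappa.\end{cases}$$

**Proof** For the upper bound, apply Proposition 1 with $k=\lfloor p/2\rfloor\ge p/3$. We have $D_{2k}\le(Q+1)^p\le2^pQ^p$. Since $\Xi\ge1$, formula **(3)** gives $\Lambda_k\le3\Xi$.

For the lower bound, let $r=p+1$, $J\ge2$ and $Q=rJ$. Write $\gamma=(\gamma_{j,i})$ with $1\le j\le r$ and $0\le i<J$. Let $\Gamma$ consist of the $M=J^r$ arrays in which each row $j$ has a single entry $1$, in some position $i_j$, and zeros elsewhere. Let $\mu$ be the uniform measure.

Take $E=\ell^2((\mathbb Z/J\mathbb Z)^r)$, and let $x$ be the basis vector of index $0$. Let $S_j$ be the cyclic shift of the $j$th index, and set

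$$W_j(\gamma)=\sum_{i=0}^{J-1}\gamma_{j,i}\,S_j^{\,i}.$$

On $\Gamma$ these are permutation matrices, and $x(\gamma)$ is the basis vector of index $(i_1,\dots,i_r)$. For every $\sigma:\Gamma\to\{-1,1\}$, there is therefore a diagonal orthogonal $\Sigma$ with $(\Sigma x(\gamma),x(\gamma))=\sigma(\gamma)$. The solutions given by Lemma 5 satisfy the hypotheses of Lemma 4, with $z=(0,1)$, singletons as cells and $m_0=1$.

Let $\Lambda$ be attainable, and fix $n=1$ and $\varepsilon$. For large $J$, we have $C_0(rJ)^p\le J^{p+1}/6$. Lemma 4 and **(2)** then give

$$\rho/4\le\Lambda+\varepsilon(1+\rho).$$

Since $\rho$ does not depend on $J$ or $\varepsilon$, we obtain $\Lambda\ge\rho/4$. Finally, $L=2p+3\le4p$, so $hL\le4hp\le16$. By **(8)**, $\rho\ge c\,\Xi$. ∎

### 6.2 A Fixed Number of Parameters

The same trade-off governs problems with few continuous parameters. Let

$$\Gamma=\{(\cos t_1,\sin t_1,\dots,\cos t_d,\sin t_d):\ t\in\mathbb R^d\},$$

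with the uniform measure. For a desired constant $\Lambda\ge2$, define

$$K=\frac{\sqrt\kappa}\Lambda\ \text{ for }\mathsf S_\kappa,\qquad K=\frac\kappa{\Lambda^2}\ \text{ for }\mathsf C_\kappa,\qquad K=\frac\kappa\Lambda\ \text{ for }\mathsf I_\kappa.$$

From **(3)** and $\kappa+1\le2\kappa$, we get in all three cases

$$k\ge3K\quad\Longrightarrow\quad\Lambda_k^2\le1+\tfrac23\Lambda^2\le\Lambda^2.\tag{11}$$

**Theorem 6.2** For each $d\ge1$, there are positive constants $c_d,C_d,\varepsilon_d$ such that the following holds. Let $\kappa\ge16$, $\Lambda\ge2$, $K\ge1$, $n\ge1$ and $0<\varepsilon\le\varepsilon_d$. On each class, the least size $N^\star$ of a $(\Lambda,n,\varepsilon)$-quasi-optimal method satisfies

$$c_dK^d\le N^\star\le C_d\,n^2K^d\log(2n\kappa/\varepsilon).$$

**Proof** The upper bound follows from Proposition 1 and **(11)** with $k=\lceil3K\rceil$, since $D_{2k}\le(4k+1)^d\le(17K)^d$.

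For the lower bound, let $J\ge2$. Take $E=\mathbb C^{J^d}$, regarded as a real Euclidean space, with coordinates indexed by $m\in\{0,\dots,J-1\}^d$. Let $x=J^{-d/2}(1,\dots,1)$. For $1\le a\le d$ and $1\le l<J$, let $W_{a,l}(\gamma)$ multiply the coordinates with $m_a\ge l$ by $e^{\mathrm it_a}$ and fix the others. These $r=d(J-1)$ operators are affine in $\gamma$ and orthogonal on $\Gamma$. We have $L\le2dJ$, and their product maps $x$ to

$$x(t)=J^{-d/2}\big(e^{\mathrm im\cdot t}\big)_m.$$

At the $M=J^d$ points $t^j$ of the grid $(2\pi/J)\mathbb Z^d$ modulo $2\pi$, the vectors $x(t^j)$ form the discrete Fourier basis. Given $\sigma\in\{-1,1\}^M$, let $\Sigma$ be the unitary operator with $\Sigma x(t^j)=\sigma_jx(t^j)$. Then

$$\big|(\Sigma x(t),x(t))-\sigma_j\big|\le2\|x(t)-x(t^j)\|\le2dJ\,|t-t^j|_\infty.$$

Lemmas 4 and 5 therefore apply with the disjoint cells $|t-t^j|_\infty\le1/(8dJ)$. Their total measure is $m_0=(8\pi d)^{-d}$.

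Set $\varepsilon_d=\sqrt{m_0}/8$. If a quasi-optimal method has size at most $J^d/6$, then $\rho\sqrt{m_0}/4\le\Lambda+\varepsilon(1+\rho)$. This implies

$$\rho\le16\Lambda/\sqrt{m_0}.\tag{12}$$

Now take $J=\lfloor\vartheta K/(8d)\rfloor$ with $0<\vartheta\le1$, and suppose $J\ge2$. Then $hL\le\vartheta/\Lambda^2$ for $\mathsf C_\kappa$, and $hL\le\vartheta/\Lambda$ for the other classes. In all cases, **(8)** gives $\rho\ge\Lambda/(2e\sqrt\vartheta)$. For $\vartheta=10^{-4}m_0$, this contradicts **(12)**. Hence

$$N^\star>\frac{J^d}6\ge\frac16\Big(\frac{\vartheta K}{16d}\Big)^d.$$

If $J\le1$, the last expression is less than $1\le N^\star$. ∎

**Remark 4** *The value of $K$ for $\mathsf C_\kappa$ is the square of its value for $\mathsf S_\kappa$. For fixed $d$ and $n$, dropping symmetry thus squares the worst-case size at every admissible $\Lambda$, up to the logarithmic factor.*

## 7 ADVECTION–DIFFUSION PROBLEMS

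In this section, we show that the square-root barrier does not depend on abstract operators. Let $\Omega=(0,6)\times(0,1)$ and $H=H_0^1(\Omega)$, with $\|v\|=\|\nabla v\|_{L^2(\Omega)}$. Let $\Gamma=\{0,1\}^Q$ with the uniform measure. Given $P\ge1$, denote by $\mathsf{AD}_P$ the class of problems

$$-\Delta u+b(\gamma)\cdot\nabla u=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\qquad b=(\partial_y\psi,-\partial_x\psi).\tag{13}$$

Here $f\in C_c^\infty(\Omega)$ is independent of $\gamma$, and $\psi=\psi_0+\sum_q\gamma_q\psi_q$ with $\psi_q\in C^\infty(\overline\Omega)$ and $|\psi|\le P$ on $\Omega\times\Gamma$. Thus $P$ is a Péclet number measured by the flux. Integration by parts gives

$$a(w,v;\gamma)=\int_\Omega\nabla w\cdot\nabla v+\psi\,(\partial_yw\,\partial_xv-\partial_xw\,\partial_yv).$$

Hence $a(v,v;\gamma)=\|v\|^2$, and **Sections 3** and **4** apply with $\kappa=\sqrt{1+P^2}$.

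**Theorem 7.1** There are absolute constants $c,C>0$ such that the following holds for $1\le Q\le cP$. For every reduction method of size at most $2^Q/6$, some problem in $\mathsf{AD}_P$ has a solution $u\ne0$ with

$$d_2(u)\le C\sqrt{Q/P}\;\|u\|_\mu\qquad\text{and}\qquad\operatorname{err}(u)\ge\tfrac17\|u\|_\mu.$$

The flow will carry a scalar along a tube that reads the bits of $\gamma$, looks up a prescribed bit, and then erases the bits it has read. Representing symbols by dyadic positions is classical in dynamics [17]. The point here is that each operation costs only $O(1)$ Dirichlet energy, while the outflow layer has energy of order $P$.

**Proof** Fix $\sigma:\Gamma\to\{-1,1\}$ and put $s=(1+\sigma)/2$. Fix also three smooth functions on $\mathbb R$:

- a nondecreasing $\theta$, equal to $0$ on $(-\infty,\frac13]$ and to $1$ on $[\frac23,\infty)$;
- $\Psi\in C_c^\infty(0,1)$, with $|\Psi|\le1$ and $\Psi(\zeta)=\zeta$ on $[\frac14,\frac34]$;
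- a nonzero $\Phi\in C_c^\infty(\frac14,\frac34)$.

*Step 1: stages and tubes.* A binary word $\nu$ of length $|\nu|$ determines the dyadic interval $[y_\nu,y_\nu+l_\nu]$, where $y_\nu=\sum_i\nu_i2^{-i}$ and $l_\nu=2^{-|\nu|}$. We define $2Q+3$ stages, each with a length $h_i$ and a list of moves between words. Juxtaposition denotes concatenation, and $1\le j\le Q$.

| Stage $i$ | Moves | Length $h_i$ |
|---|---|---|
| $0$ | $\emptyset\to\emptyset$ | $1$ |
| $j$ | $\nu\to\nu\gamma_j$, for $\nu\in\{0,1\}^{j-1}$ | $2^{1-j}$ |
| $Q+1$ | $\nu\to\nu\,s(\nu)$, for $\nu\in\{0,1\}^Q$ | $2^{-Q}$ |
| $2Q+2-j$ | $\nu\gamma_jt\to\nu t$, for $\nu\in\{0,1\}^{j-1}$, $t\in\{0,1\}$ | $2^{1-j}$ |
| $2Q+2$ | $0\to0$ and $1\to1$ | $1+3\cdot2^{-Q}$ |

The lengths add up to $6$. Set $x_0=0$ and $x_{i+1}=x_i+h_i$, and note that $x_{2Q+2}<5$.

For a move $\nu\to\nu'$ of stage $i$, write $\theta_i=\theta((x-x_i)/h_i)$ and define, for all $x$,

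$$\zeta(x,y)=\frac{y-(1-\theta_i)y_\nu-\theta_iy_{\nu'}}{(1-\theta_i)l_\nu+\theta_il_{\nu'}}.$$

The *tube* of the move is $\{0<\zeta<1\}$. Within a stage, the initial intervals have disjoint interiors, so do the final intervals, and both occur in the same order. Hence the tubes of a stage are disjoint.

For every move, $l_\nu,l_{\nu'}\in[h_i/5,h_i]$ and $|y_\nu-y_{\nu'}|\le h_i$. Therefore the part of its tube over $[x_i,x_{i+1}]$ satisfies

$$\text{area}\le h_i^2,\qquad|\nabla\zeta|\le C/h_i.\tag{14}$$

*Step 2: the flow.* Let $\psi^{(i)}$ be the sum of the functions $\Psi(\zeta)$ over the moves of stage $i$. It is smooth, and $|\psi^{(i)}|\le1$. Put $\eta=2^{-Q}/3$. Let $(\chi_i)$ be a smooth nonnegative partition of unity on $[0,6]$, with $\chi_i=0$ outside $(x_i-\eta,x_{i+1}+\eta)$. Define

$$\psi(x,y;\gamma)=P\sum_i\chi_i(x)\,\psi^{(i)}(x,y;\gamma).$$

Then $|\psi|\le P$. Each summand depends on at most one bit of $\gamma$, so $\psi$ is affine in $\gamma$ on $\Gamma$.

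*Step 3: the active tube.* Fix $\gamma$ and let $t=s(\gamma)$. The sequence

$$\emptyset\to\emptyset\to\gamma_1\to\cdots\to\gamma_1\cdots\gamma_Q\to\gamma_1\cdots\gamma_Qt\to\gamma_1\cdots\gamma_{Q-1}t\to\cdots\to t\to t$$

selects one move from each stage. Since $\eta\le h_i/3$ for all $i$, the functions $\zeta$ of two consecutive selected moves coincide within distance $\eta$ of their interface. They glue into a smooth function $\zeta_\gamma$ on $\overline\Omega$.

On $\{0<\zeta_\gamma<1\}$, every $\psi^{(i)}$ with $\chi_i(x)\ne0$ equals $\Psi(\zeta_\gamma)$, because the tubes of a stage are disjoint. Hence $\psi=P\Psi(\zeta_\gamma)$ on this set. The function $g=\Phi(\zeta_\gamma)$ therefore satisfies

$$b\cdot\nabla g=0\ \text{ in }\Omega,\qquad\|g\|^2_{H^1(\Omega)}\le CQ,\tag{15}$$

where the estimate follows from **(14)**. It vanishes at $y=0$ and $y=1$.

For $x\le1$, we have $g=\Phi(y)$, and $b=(P,0)$ on the support of $g$. For $x\ge5$, we have $g=\Phi_t(y):=\Phi(2y-t)$, and $b=(2P,0)$ on the support of $g$.

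*Step 4: an approximate solution.* Take $f=P\theta'(x)\Phi(y)$, which depends on neither $\gamma$ nor $\sigma$. By **(15)**, $f=b\cdot\nabla(\theta(x)g)$. Define

$$w_t=\Phi_t(y)\,\theta(x-5)\,e^{2P(x-6)},\qquad\tilde u=\theta(x)g-w_t\in H_0^1(\Omega).$$

A direct computation shows that $r_t=-\Delta w_t+b\cdot\nabla w_t$ is given by

$$r_t=-\Big[\Phi_t''(y)\,\theta(x-5)+\Phi_t(y)\big(\theta''(x-5)+2P\theta'(x-5)\big)\Big]e^{2P(x-6)}.$$

On the support of $\theta'(x-5)$, the exponential is at most $e^{-2P/3}$. Thus $|r_t|\le C$ in $\Omega$. For every $v\in H$, the solution of **(13)** satisfies

$$a(u-\tilde u,v;\gamma)=-\int_\Omega\nabla(\theta(x)g)\cdot\nabla v+\int_\Omega r_tv.$$

Taking $v=u-\tilde u$ and using **(15)** and Poincaré's inequality, we get $\|u-\tilde u\|\le C\sqrt Q$.

*Step 5: conclusion.* For $t\in\{0,1\}$, let

$$z_t=\Phi_t(y)\,\theta(x-5)\big(1-e^{2P(x-6)}\big)\in H.$$

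These two functions do not depend on $\sigma$. They have disjoint supports and equal norms, and

$$\|z_t\|^2\ge\|\Phi_t\|_{L^2(0,1)}^2\int_{17/3}^64P^2e^{4P(x-6)}\,dx\ge cP.$$

Since $\tilde u-z_{s(\gamma)}=(\theta(x)-\theta(x-5))g$, Step 4 and **(15)** yield

$$\|u(\gamma)-z_{s(\gamma)}\|\le C\sqrt Q\quad\forall\gamma\in\Gamma.\tag{16}$$

In particular, $d_2(u)\le C\sqrt Q$.

Set $z=(z_1-z_0)/\|z_1-z_0\|$ and $\rho=\|z_0\|/\sqrt2\ge c\sqrt P$. Then $(z_{s(\gamma)},z)=\rho\,\sigma(\gamma)$. If $Q/P$ is below a suitable absolute constant, the right-hand side of **(16)** is at most $\rho/4$. It follows that $\rho\le\|u\|_\mu\le7\rho/4$, which proves the width estimate for every $\sigma$. Lemma 4, with $M=2^Q$ and $m_0=1$, provides $\sigma$ such that $\operatorname{err}(u)\ge\rho/4\ge\|u\|_\mu/7$. ∎

**Corollary 1** There is an absolute constant $c>0$ such that the following holds on $\mathsf{AD}_P$, for $\Lambda\ge2$, $n\ge2$ and $0<\varepsilon\le1/14$.

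(i) If $Q\le cP/\Lambda^2$, every $(\Lambda,n,\varepsilon)$-quasi-optimal method has size greater than $2^Q/6$.

(ii) For every $Q$, there is such a method of size at most $Cn^2\binom{Q+2k}{2k}\log(2nP/\varepsilon)$, where $k=\lceil3\sqrt{1+P^2}/\Lambda^2\rceil$.

**Proof** For small $c$, we have $\Lambda C\sqrt{Q/P}+\varepsilon<1/7$, so (i) follows from Theorem 7.1. Part (ii) follows from Proposition 1 and **(11)**. ∎

The binomial coefficient in (ii) is $2^{o(Q)}$ when $k/Q\to0$. Thus $P/\Lambda^2$ is the correct order of the threshold in (i). Below it, no quasi-optimal method improves by more than a constant factor on the table of all $2^Q$ solutions. The optimal targeted-norm modes of [8] have $\Lambda=1$. In this range, their tabulation at every parameter node cannot be replaced, in the worst case, by an essentially shorter description.

**Remark 5** *Theorem 4.1 is also nearly sharp. Apply Lemma 3 with $r=1$, $\Theta=\kappa$ and $\varepsilon=1/56$ to Galerkin systems of dimension at most $m$. Suppose that $Q\le cP$ and $Cm^2Q\log(2mP)\le2^Q$. Theorem 7.1 then gives a problem with $d_2(u)\le C\sqrt{Q/P}\,\|u\|_\mu$ for which every Galerkin subspace of dimension at most $m$ has error at least $\|u\|_\mu/8$. For large $P$, we may take $m=2(Q+2)$ and $Q=\lceil2\log_2\log P\rceil$. Hence the factor $6\sqrt\kappa$ cannot be lowered below $c\sqrt{\kappa/\log\log\kappa}$.*

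## 8 CONCLUSION

We have determined the worst-case cost of near-optimal low-rank approximation in a fixed norm for affine parametric problems. For coercive problems, a first-degree test operator replaces Céa's constant $\kappa$ by $\sqrt{\kappa+2}$. In the range of Theorem 6.1, size $O(Q^p)$ yields a constant of order $\sqrt{\kappa/p}$, and no reduction method does better. We have obtained the corresponding orders for symmetric and inf-sup stable problems, and for a fixed number of angular parameters.

The obstruction differs from the Kolmogorov barrier. The solutions in our examples lie close to a space of dimension one or two, and it is their parametric modes that cannot be compressed. This happens already for planar advection–diffusion.

The results have several limits. They are worst-case statements, so particular problems may admit much smaller models. The upper bounds take a good subspace as given and do not count the cost of finding it, and we report no numerical tests. The flows of **Section 7** have binary parameters and spatial scales of order $2^{-Q}$, and their stream functions are bounded uniformly in $Q$ while their velocities are not. We have not determined the trade-off for advection–diffusion with a fixed number of continuous parameters, or for weaker targeted norms such as that of $L^2(\Omega)$.
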